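# ORACLE ESTIMATION IN ADDITIVE MODELS WHOSE COVARIATES HAVE STATIONARY INCREMENTS: A SHARP THRESHOLD FOR THE CONDITIONAL RISK

Claude

*Autonomous unpublished manuscript*

We study when one component of an additive regression with nonstationary covariates can be estimated as well as if the others were known. The errors are exogenous. The covariates have stationary increments with positive and suitably regular conditional densities, and the $k$th covariate spreads at rate $n^{H_k}$, $0\le H_k<1$. We assume no mixing, no limit process and no recurrence of pairs. Long memory, infinite variance, cointegration and unequal orders of integration are allowed. Let the $k$th component have Hölder smoothness $s_k$. If $s_k(1-H_k)>s_j(1-H_j)/(2s_j+1)$ for all $k$, a projection estimator that uses no model for the covariates has, at any fixed point, the first order bias and variance of the oracle local polynomial estimator of the $j$th component. If the strict reverse inequality holds for some $k$ and the errors are Gaussian, the minimax risk given the covariates exceeds that of the oracle by a power of $n$.

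*Key words and phrases.* Additive models, backfitting, fractional integration, minimax risk, nonlinear cointegration, oracle property.

## 1. Introduction

Additive models are attractive because their components can be estimated with one-dimensional accuracy. Mammen, Linton and Nielsen (1999) proved a strong form of this principle. Their local linear smooth backfitting estimator has the bias and variance of an oracle who knows all other components. Horowitz, Klemelä and Mammen (2006) extended the oracle property to general smoothers, and Vogt (2012) treated smooth backfitting under local stationarity. The conditions of Mammen, Linton and Nielsen do not refer to a sampling scheme, but they require the density estimates for all pairs of covariates to converge.

For trending data this is a serious restriction. A single nonstationary covariate returns to a given level often enough for smoothing; see Guerre (2004), Karlsen, Myklebust and Tjøstheim (2007) and Wang and Phillips (2009a, b). A pair need not. Two independent Gaussian random walks visit a bounded set about $\log n$ times, and slightly more persistent series visit it finitely often. Schienle (2011) extended smooth backfitting to covariates whose pairs are Harris recurrent, with rates governed by the least recurrent pair. Other approaches use parametric components [Chang, Park and Phillips (2001)] or require the component with an integrated argument to be integrable [Dong and Linton (2018)]. Replacing densities by local times runs into a further difficulty: Duffy (2017) points out that the positivity of the local time inside the range appears to be open already for fractional Brownian motion.

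We show that, with exogenous errors, recurrence of pairs is not needed. Suppose that the covariates have stationary increments with regular positive conditional densities, and that covariate $k$ spreads at rate $n^{H_k}$. The precise conditions are (B1)–(B4) in Section 4. Let component $k$ have smoothness $s_k$, and put

$$\tau=\min_k s_k(1-H_k),\qquad \alpha=\frac{s_j(1-H_j)}{2s_j+1}.\tag{1}$$

The oracle estimates component $j$ at a point with error $n^{-\alpha+o(1)}$. If $\tau>\alpha$, our estimator is equivalent to the oracle's to first order. If $\tau<\alpha$ and the errors are Gaussian, no estimator attains even the oracle rate in the worst case given the covariates. The dependence between the covariates does not enter (1).

Consider twice differentiable components and the fractionally integrated linear processes of Section 4. If all covariates have the same order of integration $\delta<3/2$, every component has the oracle property. For a stationary covariate next to one of order $\delta$, the threshold is $\delta=13/10$. For a unit root covariate it is $\delta=7/5$. When all $H_k$ vanish, $\tau>\alpha$ reduces to the smoothness condition that Wahl (2014) found sufficient for integrated risk with independent data.

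The threshold has a simple explanation. Neighboring values of covariate $k$ are about $n^{-(1-H_k)}$ apart. The $k$th component can therefore imitate almost any signal smaller than $n^{-s_k(1-H_k)}$. Our main task is to show that there is no other obstacle.

Several ingredients come from earlier work. Choosing weights by minimizing variance plus worst case squared bias follows Donoho (1994) and Armstrong and Kolesár (2018). Weighting by an inverse density to decouple covariates is the idea of marginal integration; see Kim, Linton and Hengartner (1999). We also use a matrix martingale inequality of Tropp (2011) and a version of Hopf's maximal inequality. The new device is a backfitting scheme on short time blocks, in which each sweep uses a slightly larger part of the sample than the previous one. It needs a bounded number of sweeps and no global bound on the angles between the component spaces.

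The results have limits. Endogeneity is allowed only through finitely many linear leads and lags of the increments. The lower bound concerns the conditional risk, and the case $\tau=\alpha$ is not decided. Our estimator is defined by a convex program, and we make no claim about smooth backfitting itself.

Section 2 defines the estimator. Section 3 analyzes it under high level conditions that involve no stationarity. Section 4 verifies these conditions and gives the lower bound. Proofs are in the Appendix.

## 2. A projection of the oracle weights

Let $d\ge2$ be fixed. We observe

$$Y^t=m_0+m_1(X_1^t)+\cdots+m_d(X_d^t)+\varepsilon^t,\qquad t=1,\dots,n.\tag{2}$$

Let $\mathcal X$ be the $\sigma$-field generated by all covariates. Throughout, the error vector has conditional mean zero given $\mathcal X$, and its conditional covariance matrix is at most $\sigma^2I$. Serial correlation and heteroscedasticity are permitted.

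For $s_k>0$ let $q_k$ be the largest integer strictly below $s_k$. Let $\mathcal G_k$ consist of the functions $g:\mathbb R\to\mathbb R$ with $\int_0^1g=0$, $|g^{(l)}(0)|\le1$ for $1\le l\le q_k$, and

$$|g^{(q_k)}(u)-g^{(q_k)}(v)|\le|u-v|^{s_k-q_k}\quad\text{for }|u-v|\le1 .$$

We assume that $m_k/\Lambda\in\mathcal G_k$ for some $\Lambda$. The components may be unbounded. Neither $\Lambda$ nor $\sigma$ has to be known.

Fix an index $j$ and a point $x$. An oracle who knows $m_0$ and the other components can compute

$$\ddot m_j(x)=\sum_ta_t\{m_j(X_j^t)+\varepsilon^t\}$$

for any weights $a$ that depend on the covariates. For $w\in\mathbb R^n$ put

$$B(w)=\sup_{g_1\in\mathcal G_1,\dots,g_d\in\mathcal G_d}\Big|\sum_tw_t\sum_kg_k(X_k^t)-\sum_ta_tg_j(X_j^t)\Big|,$$

$$\Delta_n^2=\min\Big\{|w-a|_2^2+B(w)^2:\ \sum_tw_t=0\Big\}.\tag{3}$$

Here $|\cdot|_p$ is the $\ell_p$ norm. The criterion is strictly convex and coercive, so it has a unique minimizer $\tilde w$. Our estimator is $\tilde m_j(x)=\sum_t\tilde w_tY^t$.

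Least squares backfitting projects the oracle weights onto those that cancel the other components exactly within a chosen sieve. In (3), exact cancellation is replaced by the cost of failing to cancel. For every design,

$$E[\{\tilde m_j(x)-\ddot m_j(x)\}^2\mid\mathcal X]\le\max(\sigma^2,\Lambda^2)\,\Delta_n^2.\tag{4}$$

The number $\Delta_n$ depends only on the observed covariates. It remains to show that it is small.

Let $h$ be a bandwidth, which may depend on the covariates. We call $t\in\{1,\dots,n\}$ a *visit* if $|X_j^t-x|\le h$, and write $\nu$ for the number of visits. We call the weights $a$ *local* if they vanish off the visits and $|a|_\infty=O_P(1/\nu)$.

## 3. Estimation under high level conditions

### 3.1. Backfitting on blocks

Let $X^0,X^1,\dots$ be adapted to a filtration $(\mathcal F_t)$. The following objects are used only in the analysis. Fix an integer $M\ge2$, constants $L,C_0\ge1$ and $\gamma>0$, and integers $1\le J_k\le n$. Fix also a *grid*, that is, an $\mathcal F_0$-measurable translate of the partition of $\mathbb R^d$ into half-open cubes of side $L$.

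For $i\le n/M$, *block* $i$ consists of the times $(i-1)M+1,\dots,iM$. Let $Q_i$ be the cube containing $X^{(i-1)M}$. The block is *confined* if all its covariate vectors lie in $Q_i$. It is *regular* if, given $\mathcal F_{(i-1)M}$, these vectors have a joint density $f_i$ with

$$C_0^{-1}\le f_i\le C_0\quad\text{on }Q_i^M .$$

A *site* is a pair $e=(k,I)$, where $I$ is a grid interval in direction $k$. Each block has $d$ sites, the sides of its cube. Put $J_e=J_k$ and $D_e=n^\gamma J_k$.

Let $\mathcal T_0$ be the set of regular blocks. Let $\mathcal T_{l+1}$ consist of those blocks in $\mathcal T_l$ each of whose sites $e$ belongs to at least $D_e$ earlier blocks of $\mathcal T_l$. Write $n_l(e)$ for the total number of blocks of $\mathcal T_l$ with site $e$, and call $e$ *$l$-rich* if $n_l(e)\ge D_e$. Three properties are immediate.

1. Membership in $\mathcal T_l$ is known before the block begins.
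2. The sites of a block in $\mathcal T_{l+1}$ are $l$-rich.
3. At each level, a site $e$ causes the removal of at most $D_e+1$ blocks.

Divide the interval of $e=(k,I)$ into $J_k$ equal *cells*. Let $V_e$ be the space of functions on $I$ that have mean zero and are polynomials of degree at most $q_k$ on each cell. Its norm is the $L_2$ norm of the uniform probability on $I$. For finite signed measures $\mu=(\mu_1,\dots,\mu_d)$ on $\mathbb R$, let $\|\mu\|$ be the sum of the total variations, and put

$$\|\mu\|_e=\sup\Big\{\int_Iv\,d\mu_k:\ v\in V_e,\ \|v\|\le1\Big\}.$$

The first theorem shows that local contrasts of the components can be reproduced by weights on the observations. The variance is governed by one-dimensional counts.

**THEOREM 1 (Convergence of block backfitting).** *Fix $A>0$. There are an integer $r$, depending only on $A,\gamma,s_1,\dots,s_d$, and a constant $C$, not depending on $n$ or the $J_k$, with the following property. Outside an event of probability $O(1/n)$, the next statement holds whenever $\max_{0\le t\le n}|X^t|_\infty\le n^A$.*

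*For every $\mu$ that is carried by the $r$-rich sites and gives mass zero to each site, there is $p\in\mathbb R^n$ with $\sum_tp_t=0$ and*

$$|p|_1\le C\|\mu\|,\qquad |p|_2^2\le C\sum_{e\ r\text{-rich}}\frac{\|\mu\|_e^2}{n_r(e)},\tag{5}$$

$$\sup_{g_1\in\mathcal G_1,\dots,g_d\in\mathcal G_d}\Big|\sum_tp_t\sum_kg_k(X_k^t)-\sum_k\int g_k\,d\mu_k\Big|\le C\|\mu\|\max_kJ_k^{-s_k}.\tag{6}$$

The bound on $|p|_1$ is what leads to the sharp threshold. Because of it, approximation errors do not accumulate over the sample.

### 3.2. Asymptotics for the estimator

Call a visit *usable* if its block belongs to $\mathcal T_{r+1}$, is confined, and contains no other visit. Put $z_t=(1,v_t,\dots,v_t^{q_j})^T$, where $v_t=(X_j^t-x)/h$.

**ASSUMPTIONS.** The constant $\gamma$ and the deterministic sequences $J_k$ are given.

**(A1)** For some $A$ and some deterministic $h_n\to0$, with probability tending to 1, $\max_{0\le t\le n}|X^t|_\infty\le n^A$ and $1/n\le h\le h_n$.

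**(A2)** With probability tending to 1 the matrix $\nu^{-1}\sum_{\text{visits}}z_tz_t^T$ is defined and invertible, and its inverse is $O_P(1)$.

**(A3)** For all $\delta>0$, $M\ge2$ and $r\ge1$ there are $L$, $C_0$ and a grid for which the following holds with probability at least $1-\delta$ for all large $n$. The set $[0,1]\cup[x-1,x+1]$ lies in one grid interval in direction $j$, and at most $\delta\nu$ visits are not usable.

Condition (A2) is what the oracle needs for local polynomial smoothing. Condition (A3) asks that, at most visits, each covariate separately is in a region where it has often been before. It does not ask that two covariates ever return together.

**THEOREM 2.** *Suppose that* (A1)–(A3) *hold and that the weights $a$ are local. Then*

$$\Delta_n=o_P\Big(\nu^{-1/2}+h^{s_j}+\log n\,\max_kJ_k^{-s_k}\Big).$$

## 4. Verification of conditions

For a function $f\ge0$ on a Euclidean space put $f^*(y)=\sup_{|v|_\infty\le1}f(y+v)$. Let $H_1,\dots,H_d\in[0,1)$.

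**(B1)** $\mathcal F_t=\sigma(\zeta^s:s\le t)$ for a strictly stationary sequence $(\zeta^t)_{t\in\mathbb Z}$. The increment $U^t=X^t-X^{t-1}$ is a fixed measurable function of $(\zeta^t,\zeta^{t-1},\dots)$ and has a finite moment of some positive order. The vector $X^0$ is $\mathcal F_0$-measurable.

**(B2)** For every $M\ge1$, the vector $(X^1-X^0,\dots,X^M-X^0)$ has a continuous, strictly positive conditional density $f$ given $\mathcal F_0$, and $E\int f^*<\infty$.

**(B3)** $X_k^n=O_P(n^{H_k+\iota})$ for all $k$ and all $\iota>0$.

**(B4)** For every $\iota>0$ there is a constant $C$ such that, for all $u\ge1$, the conditional density of $X_k^u$ given $\mathcal F_0$ is at most $Cu^{-H_k+\iota}$.

Conditions (B3) and (B4) together say that covariate $k$ spreads at rate $n^{H_k}$. Bounds like (B4) are used by Wang and Phillips (2009a). Condition (B2) excludes exact functional relations between the covariates. It also excludes bounded supports and covariates that are lags of one another. Ergodicity is not required.

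Let $N$ be the number of $t\le n$ with $|X_j^t-x|\le1$, and recall $\tau$ and $\alpha$ from (1).

**THEOREM 3.** *Suppose that* (B1)–(B3) *hold, and that* (B4) *holds for $k=j$. Then $N=n^{1-H_j+o_P(1)}$, and the following statements hold.*

(i) *Let $n^{H_j-1+\eta}\le h\le h_n$ with probability tending to 1, where $\eta>0$ and $h_n\to0$. Then $\nu/(hN)$ and its reciprocal are $O_P(1)$. For local weights and every $\iota>0$,*

$$\Delta_n=o_P(\nu^{-1/2}+h^{s_j}+n^{-\tau+\iota}).\tag{7}$$

(ii) *Suppose that $\tau>\alpha$. Let $\ddot m_j(x)$ be the local polynomial estimator of degree $q_j$ with $h=cN^{-1/(2s_j+1)}$, $c>0$. Let its kernel be bounded, nonnegative, supported on $[-1,1]$ and bounded away from zero on $[-1/2,1/2]$. Then*

$$E[\{\tilde m_j(x)-\ddot m_j(x)\}^2\mid\mathcal X]=o_P(N^{-2s_j/(2s_j+1)}),$$

*uniformly over $m_0\in\mathbb R$ and $m_k\in\Lambda\mathcal G_k$. If the errors are i.i.d. with variance $\sigma^2>0$ and independent of $\mathcal X$, then*

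$$\frac{\tilde m_j(x)-E[\ddot m_j(x)\mid\mathcal X]}{\sigma|a|_2}$$

*converges in distribution to the standard normal law.*

The condition $\tau>\alpha$ cannot be improved in the exponent. Define the conditional minimax risk

$$\mathcal R_n=\inf_T\ \sup_{m_0\in\mathbb R,\ m_k\in\mathcal G_k}E[\{T-m_j(x)\}^2\mid\mathcal X],$$

where $T$ ranges over all estimators. Let $\mathcal R_n^*$ be the same quantity when $m_0$ and all $m_k$ with $k\ne j$ are known.

**THEOREM 4.** *Suppose that* (B1)–(B3) *hold, that* (B4) *holds for all $k$, and that the errors are i.i.d. centered normal with variance $\sigma^2>0$, independent of $\mathcal X$. Then $\mathcal R_n^*$ is of exact order $N^{-2s_j/(2s_j+1)}$ in probability.*

(i) *If $\tau>\alpha$, then $\mathcal R_n=O_P(\mathcal R_n^*)$.*

(ii) *If $\tau<\alpha$, then $P(\mathcal R_n\ge n^c\mathcal R_n^*)\to1$ for some $c>0$.*

The unfavorable functions in (ii) depend on the realized covariates. The theorem does not exclude a smaller risk after averaging over the covariates at a fixed regression function.

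In cointegrating regression, endogeneity is often modeled by leads and lags of the increments [Saikkonen (1991)]. Fix $R\ge1$, let $Z^t$ collect the vectors $X^{t+u}-X^t$ for $0<|u|\le R$, and suppose that these are observed. Add a term $\pi^TZ^t$ with unknown $\pi$ to (2), and add the constraint $\sum_tw_tZ^t=0$ to (3). Then (4) remains true, for an oracle who also knows $\pi$.

**THEOREM 5.** *Theorem 3 holds in this larger model if, in addition, the increments have finite moments of all orders and $h_n\le n^{-\eta}$.*

We close with two examples. In both, the $e^t$ are i.i.d. with a continuous positive density $\varphi$ on $\mathbb R^d$ such that $\int\varphi^*<\infty$.

*Fractional integration and cointegration.* Let $e^t$ have mean zero and finite variance. Let $U^t=\sum_{i\ge0}\Psi_ie^{t-i}$, with $\Psi_0=I$ and square summable coefficients, and let $X^0$ be $\mathcal F_0$-measurable. Write $c_{k,i}$ for the $k$th row of $\Psi_0+\cdots+\Psi_i$. Suppose that $U_k$ has spectral density $O(|\lambda|^{2-2\delta_k})$ on $[-\pi,\pi]$, where $0\le\delta_k<3/2$. If $\delta_k>1/2$, suppose also that $\liminf_i i^{1-\delta_k}|c_{k,i}|_2>0$. Then (B1)–(B4) hold with $H_k=\max(\delta_k-1/2,0)$.

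Indeed, the vector in (B2) is an $\mathcal F_0$-measurable shift of an invertible linear image of $(e^1,\dots,e^M)$. The spectral bound gives $\operatorname{var}(X_k^n-X_k^0)=O(n^{2H_k}\log n)$, which implies (B3). Projections of $e^t$ on unit vectors have uniformly bounded densities. A sum of independent variables with densities bounded by $b_i$ has a density bounded by $\sqrt2(\sum b_i^{-2})^{-1/2}$ [Bobkov and Chistyakov (2014)]. This gives (B4). No rank condition is used, so the covariates may be cointegrated.

*Infinite variance.* Let $X^0=0$ and $U^t=e^t$, with symmetric stable marginals of indices $\alpha_k\in(1,2]$. By scaling, (B1)–(B4) hold with $H_k=1/\alpha_k$.

## APPENDIX

We begin with two lemmas. The symbol $\preceq$ denotes the semidefinite order. The *compensator* of an adapted sum is the sum of the conditional expectations of its terms given their past.

**LEMMA 1.** *Let $Z_i$ be a finite adapted sequence of symmetric matrices of order at most $n^3$. Suppose that $0\preceq Z_i\preceq\Theta$ for a deterministic positive definite $\Theta$. Let $\bar Z$ be the compensator of $\sum Z_i$, and let $0<\rho\le1$. With probability at least $1-2n^{-7}$,*

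$$\pm\Big(\sum Z_i-\bar Z\Big)\preceq\rho\bar Z+10\rho^{-1}(\log n)\Theta .$$

**PROOF.** By conjugation we may take $\Theta=I$. For real $\theta$, convexity gives $e^{\theta Z_i}\preceq I+(e^\theta-1)Z_i$. Hence $\log E_{i-1}e^{\theta Z_i}\preceq(e^\theta-1)E_{i-1}Z_i$. Under this inequality, Lemma 2.1 of Tropp (2011) shows that the expected trace of $\exp\{\theta\sum Z_i-(e^\theta-1)\bar Z\}$ is at most the order of the matrices. So the largest eigenvalue of the exponent exceeds $10\log n$ with probability at most $n^{-7}$. Take $\theta=\pm\rho$ and use $|e^\theta-1-\theta|\le\theta^2$. □

In particular, a sum of bounded nonnegative variables lies between half and twice its compensator, up to $O(\log n)$. We use this for at most $n^5$ sums at a time. Upper bounds for counts that increase with $h$ are proved for the dyadic values of $h$. They then hold for all $h\in[1/n,1]$ simultaneously, with a larger constant.

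For the next lemma put $S_t=X_j^t$ and $N_0=\#\{0\le t<n:|S_t-S_0|\le1\}$. The first statement is a form of Hopf's maximal inequality.

**LEMMA 2.** *Assume* (B1). *Let $W_t\ge0$ be random functions on $\mathbb R$ that are jointly stationary with the increments. For $b\ge1$ and $\lambda>0$,*

$$P\Big(\sum_{t=0}^{n-1}\sup_{|v|\le b}W_t(S_0+v-S_t)>\lambda N_0\Big)\le\frac{10b}{\lambda}E\int W_0^* .$$

*Under* (B3), *also $P(N_0\ge n^{1-H_j-\iota})\to1$ for every $\iota>0$.*

**PROOF.** Let $\Sigma_u$ and $N_u$ be the sum and the count above with the time origin moved to $u$. By stationarity, the probability is the expected fraction of $u\in\{0,\dots,n-1\}$ with $\Sigma_u>\lambda N_u$. For an interval $I=[l,l+1)$, $l\in\mathbb Z$, put

$$\beta_I=\sum_{t=0}^{2n-1}\ \sup_{y\in I,\,|v|\le b}W_t(y+v-S_t).$$

Among the $u<n$ with $S_u\in I$, the $i$th from the end has $N_u\ge i$ and $\Sigma_u\le\beta_I$. So at most $\beta_I/\lambda$ of them satisfy $\Sigma_u>\lambda N_u$. The first claim follows from $\sum_I\beta_I\le(2b+3)\sum_{t<2n}\int W_t^*$.

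Similarly, each $I$ accounts for at most $\lambda$ values of $u$ with $N_u\le\lambda$. By (B3), the expected number of $u<n$ with $|S_u|>n^{H_j+\iota/2}$ is $o(n)$. Hence $nP(N_0\le\lambda)\le C\lambda n^{H_j+\iota/2}+o(n)$. Take $\lambda=n^{1-H_j-\iota}$. □

**PROOF OF THEOREM 1.** Number the sites in each direction in order of first appearance. This identifies $V=\bigoplus_eV_e$, in a predictable way, with a subspace of a fixed Euclidean space of dimension $O(n^2)$.

*Step 1: traces.* For $e=(k,I)$ and $u\in I$, let $\kappa_e(u)\in V_e$ represent evaluation at $u$. It equals $-1$ plus a function that is bounded by $CJ_e$ and supported on the cell of $u$. If $\mu$ gives mass zero to each site, define its *trace* $y\in V$ by $y_e=\int_I\kappa_e\,d\mu_k$. With $c$ ranging over the cells of $e$,

$$\|y_e\|^2=\|\mu\|_e^2\le CJ_e\sum_c|\mu_k|(c)^2,\qquad\|y_e\|_{L_1}\le C|\mu_k|(I).\tag{8}$$

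Let $g_e$ be the orthogonal projection of $g_k\in\mathcal G_k$ on $V_e$. By Taylor's formula, $g_k-g_e$ is constant on $I$ up to a uniform error $CJ_k^{-s_k}$. Therefore

$$\Big|\sum_k\int g_k\,d\mu_k-\sum_e\langle g_e,y_e\rangle\Big|\le C\|\mu\|\max_kJ_k^{-s_k}.\tag{9}$$

A vector $p\in\mathbb R^n$ defines measures $\mu^p_k=\sum_tp_t\delta_{X_k^t}$.

*Step 2: near orthogonality.* Consider a regular block $i$ with first time $t$ and sites $e_1,\dots,e_d$. If it is confined, put

$$\omega_i=\frac1{L^{dM}f_i(X^t,\dots,X^{t+M-1})},\qquad\psi_i=\frac1{\sqrt2}\sum_k\{\kappa_{e_k}(X_k^t)-\kappa_{e_k}(X_k^{t+1})\}\in V .$$

Otherwise set both to zero. After weighting by $\omega_i$, the conditional law of the block is that of $M$ independent uniform points in $Q_i$. For uniform $u$, the vector $\kappa_e(u)$ has mean zero and identity covariance. So the conditional mean of $\omega_i\psi_i\psi_i^T$ is the projection on $V_{e_1}\oplus\cdots\oplus V_{e_d}$. Also $\omega_i\le C$ and $\psi_i\psi_i^T\preceq C\operatorname{diag}(J_e)$.

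Thus $G_l=\sum_{i\in\mathcal T_l}\omega_i\psi_i\psi_i^T$ has compensator $\bar G_l=\operatorname{diag}(n_l(e))$. Lemma 1 with $\rho=(n^{-\gamma}\log n)^{1/2}$ gives, for all $l\le r$,

$$\pm(G_l-\bar G_l)\preceq\Gamma_l:=\rho\{\bar G_l+C\operatorname{diag}(D_e)\}.\tag{10}$$

The same lemma shows that each cell of $e$ contains at most $C\{n_l(e)/J_e+\log n\}$ observations from confined blocks of $\mathcal T_l$. At an $l$-rich site this is at most $Cn_l(e)/J_e$. These events do not involve $\mu$, and the rest of the proof is deterministic.

*Step 3: the sweeps.* For $y$ carried by the $l$-rich sites put

$$\|y\|_{(l)}^2=\sum_{e\ l\text{-rich}}\|y_e\|^2/n_l(e),\qquad[y]=\sum_e\|y_e\|_{L_1}.$$

Let $y^{[r]}$ be the trace of $\mu$. For $l=r,\dots,1$, suppose that $y^{[l]}$ is carried by the $l$-rich sites. Put $v_e=y_e^{[l]}/n_l(e)$ at these sites and $v_e=0$ elsewhere. Let $p^{[l]}$ give weight $\omega_i\langle\psi_i,v\rangle/\sqrt2$ to the first time of each block $i\in\mathcal T_l$, and the opposite weight to the second time. The corresponding measures give mass zero to each site and have trace $G_lv$. Define

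$$y^{[l-1]}=y^{[l]}-G_lv=(\bar G_l-G_l)v .$$

By property 2 and the inequality $n_l\le n_{l-1}$, this is carried by the $(l-1)$-rich sites. For $u\in V$ carried by those sites, (10) gives

$$|\langle u,y^{[l-1]}\rangle|\le\langle u,\Gamma_lu\rangle^{1/2}\langle v,\Gamma_lv\rangle^{1/2}\le C\rho\,\langle u,\bar G_{l-1}u\rangle^{1/2}\|y^{[l]}\|_{(l)}.$$

Consequently

$$\|y^{[l-1]}\|_{(l-1)}\le C\rho\|y^{[l]}\|_{(l)},\qquad|p^{[l]}|_2^2\le C\langle v,G_lv\rangle\le C\|y^{[l]}\|_{(l)}^2.\tag{11}$$

On each cell, the supremum of $|v_e|$ is at most $C$ times its average. The cell counts of Step 2 therefore give

$$|p^{[l]}|_1\le C\sum_en_l(e)\|v_e\|_{L_1}=C[y^{[l]}].$$

By (8) it follows that $[y^{[l-1]}]\le C[y^{[l]}]$. Since $r$ is fixed, $p=\sum_lp^{[l]}$ satisfies (5).

*Step 4: the remainder.* The measures $\mu-\mu^p$ have trace $y^{[0]}$ and total variation at most $C\|\mu\|$. By (8) and (11), $\|y^{[0]}\|_{(0)}\le C(C\rho)^r\|\mu\|$. Put $s=\max_ks_k$. At every site of a block, $\|g_e\|\le Cn^{A(s+1)}$. Since $\sum_en_0(e)\le dn$,

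$$\Big|\sum_e\langle g_e,y_e^{[0]}\rangle\Big|\le Cn^{A(s+1)+1/2}(C\rho)^r\|\mu\| .$$

For large $n$ we have $C\rho\le n^{-\gamma/3}$. Choose $r$ so that $r\gamma/3\ge A(s+1)+s+1$. Then the right side is at most $Cn^{-s}\|\mu\|$, and (9) gives (6). □

**PROOF OF THEOREM 2.** By locality and (A2), we can choose $A_1$ so that, with probability as close to 1 as desired,

$$|a|_\infty\le A_1/\nu,\qquad\sum_{\text{visits}}z_tz_t^T\succeq(\nu/A_1)I .$$

Take $r$ from Theorem 1, a small $\delta$ and a large $M$. Then take $L$, $C_0$ and the grid from (A3). We work on the intersection of the resulting events. Constants $C_1$ depend only on $A_1$ and $s_j$. Constants $C$ may depend on all these choices.

*Step 1: removing unusable visits.* For small $\delta$, the matrix $\Omega=\sum_{\text{usable}}z_tz_t^T$ is at least $\nu I/(2A_1)$. For usable $t$ put

$$a'_t=a_t+z_t^T\Omega^{-1}\sum_{\text{unusable visits }u}a_uz_u,$$

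and put $a'_t=0$ otherwise. Then $\sum a'_tz_t=\sum a_tz_t$, and

$$|a'-a|_1\le C_1\delta,\qquad|a'-a|_2^2\le C_1\delta/\nu,\qquad|a'|_\infty\le C_1/\nu .$$

By Taylor's formula, $|\sum_t(a'_t-a_t)g_j(X_j^t)|\le C_1\delta h^{s_j}$ for $g_j\in\mathcal G_j$.

*Step 2: contrasts within blocks.* Let $\bar a$ spread the weight $a'_t$ of each usable visit evenly over the other $M-1$ times of its block. These blocks are distinct, so $|\bar a|_2^2=|a'|_2^2/(M-1)\le C_1/(M\nu)$. Put $w^0=a'-\bar a$, and define

$$\mu_k=\sum_tw_t^0\delta_{X_k^t}\quad(k\ne j),\qquad\mu_j=-\sum_t\bar a_t\delta_{X_j^t}+\Big(\sum_ta'_t\Big)\mathrm{Leb}_{[0,1]} .$$

Since $\int_0^1g_j=0$,

$$\sum_tw_t^0\sum_kg_k(X_k^t)-\sum_ta'_tg_j(X_j^t)=\sum_k\int g_k\,d\mu_k.\tag{12}$$

Let $e_0$ be the site in direction $j$ that contains $x$. By (A3) and confinement, $\mu_j$ is carried by $e_0$, and its total mass is zero. For $k\ne j$, each block involved contributes mass zero to a single site. All these sites are $r$-rich, and $\|\mu\|\le C$. So Theorem 1 supplies a vector $p$.

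*Step 3: the cost of $p$.* Fix a cell $c$ of a site $e$ in direction $k$. Consider the event that a block is confined, contains a visit $t$, and contains a time $u$ with $X_k^u\in c$ and $(u,k)\ne(t,j)$. This restricts two different entries of the block. For a block of $\mathcal T_r$ with site $e$, its conditional probability is at most $Ch/J_e$. By Lemma 1 the event occurs in at most $C\{hn_r(e)/J_e+\log n\}$ such blocks, for all $e$ and $c$. At $r$-rich sites, therefore,

$$\frac{J_e}{n_r(e)}\max_c|\mu_k|(c)\le\frac{C(h+n^{-\gamma}\log n)}{\nu}+\frac{C\,1\{e=e_0\}}{n_r(e_0)} .$$

In the same way, the number of usable visits is at most $C\{hn_r(e_0)+\log n\}$. It is at least $\nu/2$, and $n_r(e_0)\ge n^\gamma$. Hence $1/n_r(e_0)=o(1/\nu)$. Now (5) and (8) give $|p|_2^2=o(1/\nu)$.

The vector $w=w^0-p$ has sum zero and $|w|_1\le C$. By Steps 1–3, (6) and (12),

$$|w-a|_2\le\{C_1(\delta^{1/2}+M^{-1/2})+o(1)\}\nu^{-1/2},\qquad B(w)\le C_1\delta h^{s_j}+C\max_kJ_k^{-s_k}.$$

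Since $\delta$ and $1/M$ can be arbitrarily small, the theorem follows. □

**PROOF OF THEOREM 3.** The moment condition in (B1) gives the first part of (A1). Lemma 2 and (B4) give $N_0=n^{1-H_j+o_P(1)}$. In (i), therefore, $hN_0$ exceeds a positive power of $n$ with probability tending to 1. Fix $\delta>0$, and choose $b$ with $P(|x-S_0|+1>b)\le\delta$.

*Step 1: lower bounds for counts.* Let $\phi_t$ be the infimum over $[-b-1,b+1]$ of the conditional density of $S_{t+1}-S_t$ given $\mathcal F_t$. It is positive by (B2). Apply Lemma 2 to $W_t=1\{\phi_t<c\}1_{[-1,1]}$. For small $c$, with probability at least $1-\delta$, at least half of the times counted by $N_0$ have $\phi_t\ge c$. If also $|x-S_0|+1\le b$, the number of $t\le n$ with $S_t$ in a given interval $I\subset[x-1,x+1]$ has compensator at least $c|I|N_0/2$. By Lemma 1,

$$\#\{t\le n:S_t\in I\}\ge c|I|N_0/4-C\log n.\tag{13}$$

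*Step 2: upper bounds for counts.* For a block length $M\ge1$, let $\hat f_t$ be the conditional density of the displacement vector $(X^{t+u}-X^t)_{u=1}^M$ given $\mathcal F_t$. Let $E_t\subset\mathbb R^{dM}$ be jointly stationary $\mathcal F_t$-measurable sets. Write $E_t^+$ for their enlargements by 1 in the supremum norm.

Let $W_t$ be the sum, over $u\le M$, of the marginals of $1_{E_t}\hat f_t$ in the entry $(u,j)$. Then $\int W_t^*\le M\int_{E_t^+}\hat f_t^*$. Count the visits in those blocks whose displacement vector lies in the corresponding $E_t$. The block following time $t$ adds $\int_{x-h}^{x+h}W_t(y-S_t)\,dy$ to the compensator. By Lemmas 1 and 2, with probability at least $1-2\delta-o(1)$, the count is at most

$$CbM\delta^{-1}hN_0\,E\int_{E_0^+}\hat f_0^*+CM\log n\tag{14}$$

for all $h\in[1/n,1]$, where $C$ is absolute.

Take $M=1$ and $E_t=\mathbb R^d$. Then (13) and (14) show that $N$ is of exact order $N_0$, and $\nu$ of exact order $hN_0$, in probability. Next take the dyadic $h'\in(h/4,h/2]$, and divide $[x,x+h']$ into $2q_j+2$ equal intervals. By (13), applied for all dyadic values, each contains a fraction of the visits that is bounded away from zero in probability. Vandermonde matrices with one rescaled point from every second interval have bounded inverses. This proves (A2), and shows that the local polynomial weights in (ii) are local.

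We also need a bound for two entries. Let $F_t$ be the marginal of $\hat f_t^*$ in the entry $(u,j)$ and one other entry. Let $h,\bar h\le1/2$, and let $y$ be $\mathcal F_t$-measurable. The conditional probability that $t+u$ is a visit and that the other entry is within $\bar h$ of $y$ is at most

$$4h\bar h\int_{-1/2}^{1/2}F_t(x-S_t,y+v)\,dv.\tag{15}$$

Since $\int(\hat f_t^*)^*\le C\int\hat f_t^*$, Lemma 2 gives

$$\sum_{t=0}^{n-1}\int_{\mathbb R}F_t(x-S_t,v)\,dv=O_P(N_0).\tag{16}$$

Hence the number of visits that share a block with another visit is $O_P(h^2N_0+\log n)=o_P(\nu)$.

*Step 3: condition* (A3). Fix $M$ and $r$. For small $\gamma>0$ put

$$J_k=\lceil n^{1-H_k-4\gamma}\rceil,\qquad m=\lceil n^{1-\gamma}\rceil .$$

Translate the grid by an independent uniform vector in $[0,L)^d$, which we add to the filtration. Extend $X^t$ to negative times through its increments. The position of $X^t$ within its cube is then uniform and jointly stationary with $(\zeta^t)$.

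Call $t$ *shallow* if the block following $t$ is regular, but would not belong to $\mathcal T_{r+1}$ if the sample began $m-1$ blocks earlier. This is a stationary property, determined at time $t$. By induction on $l$, adding earlier blocks can only enlarge $\mathcal T_l$. This has two consequences. First, a regular block $i\ge m$ belongs to $\mathcal T_{r+1}$ unless $(i-1)M$ is shallow. Second,

$$P(t\text{ is shallow})\le m^{-1}E\,\#\{i\le m:i\in\mathcal T_0\setminus\mathcal T_{r+1}\}.$$

By (B3), the expected number of $i\le m$ with $|X_k^{(i-1)M}|>n^{H_k+\gamma}$ for some $k$ is $o(m)$. The other blocks use $O(n^{H_k+\gamma})$ sites in direction $k$. By property 3, at most $C\sum_kn^{H_k+\gamma}n^\gamma J_k=O(n^{1-2\gamma})$ of them are removed. Thus $P(t\text{ is shallow})\to0$ for fixed $L$ and $C_0$.

Call $t$ *exceptional* if it is shallow, if the block following it is not regular, or if $X^t$ is within $\ell$ of the boundary of its cube. Let $E_t=\mathbb R^{dM}$ for exceptional $t$. Otherwise let $E_t$ be the complement of $(-\ell,\ell)^{dM}$. Then

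$$E\int_{E_0^+}\hat f_0^*\le E\int_{|y|_\infty\ge\ell-1}\hat f_0^*(y)\,dy+E\Big[1\{0\text{ is exceptional}\}\int\hat f_0^*\Big].$$

The boundary event has probability at most $2d\ell/L$. By (B2), the probability of an irregular block tends to zero as $C_0\to\infty$. Choosing $\ell$, then $L$, then $C_0$ large, we can therefore make the right side arbitrarily small for all large $n$. By (13) and (14), the visits counted in (14) then form an arbitrarily small fraction of all visits, with probability at least $1-C\delta$.

Any other unusable visit shares its block with a second visit, or lies after the last complete block, or lies in the first $m$ blocks. The first kind was treated in Step 2, and there are at most $M$ of the second kind. By (B4) and Markov's inequality, summed over dyadic $h$, the number of the third kind is $O_P(hm^{1-H_j+\iota})$ for every $\iota>0$. This is $o_P(hN_0)$. Finally, a grid point in direction $j$ separates $[0,1]\cup[x-1,x+1]$ with probability at most $(|x|+2)/L$. Since $\delta$ was arbitrary, (A3) holds.

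*Step 4: conclusion.* Theorem 2, with $\gamma$ small enough, gives (7). In (ii), both $\nu^{-1/2}$ and $h^{s_j}$ are of exact order $N^{-s_j/(2s_j+1)}=n^{-\alpha+o_P(1)}$. So $\Delta_n=o_P(\nu^{-1/2})$, and (4) gives the first claim. Since $\sum a_t=1$, we have $|a|_2\ge\nu^{-1/2}$ and $|a|_\infty/|a|_2\to0$ in probability. Lindeberg's theorem, applied given $\mathcal X$, gives the normal limit. □

**PROOF OF THEOREM 4.** Let $\chi$ be smooth and supported in $[-1,1]$, with $\chi(0)=1$ and integral zero over each of $[-1,0]$ and $[0,1]$. For small $c$ and $h$, the function

$$g_j(u)=ch^{s_j}\chi\{(u-x)/h\}$$

belongs to $\mathcal G_j$. We use the standard two-point bound [Tsybakov (2009), Chapter 2]: if two values of the target differ by $\theta$ and the corresponding laws have Kullback–Leibler divergence $\mathcal K$, the minimax squared risk is at least $\theta^2e^{-\mathcal K}/16$.

For $h=N^{-1/(2s_j+1)}$ we have $\sum_tg_j(X_j^t)^2\le Ch^{2s_j}\nu=O_P(1)$. This bounds $\mathcal R_n^*$ from below. The local polynomial estimator has conditional risk $O_P(\nu^{-1}+h^{2s_j})$ uniformly over $\mathcal G_j$, which bounds it from above. Statement (i) now follows from Theorem 3(ii).

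For (ii), choose $k$ with $s_k(1-H_k)<\alpha$. Necessarily $k\ne j$. Put

$$h=n^{-(1-H_j)/(2s_j+1)+\kappa},\qquad\bar h=h^{s_j/s_k}.$$

There is $\theta>0$ such that $\bar hn^{1-H_k}\le n^{-\theta}$ for all small $\kappa>0$. Call a visit $t$ *isolated* if $|X_k^u-X_k^t|>2\bar h$ for every other $u\in\{1,\dots,n\}$. We claim that, for every $\iota>0$, the number $\nu'$ of visits that are not isolated satisfies

$$\nu'=O_P(h\bar h\,n^{2-H_j-H_k+\iota}+\log n).\tag{17}$$

For a close value at a later time $u>t$, apply (B4) first to $X_k^u$ given $\mathcal F_t$ and then to $X_j^t$. The expected number of such pairs is $O(h\bar hn^{2-H_j-H_k+\iota})$.

For a close value at an earlier time, let $\Xi$ be the largest number of values $X_k^u$, $u\le n$, in a unit interval. By successive conditioning and (B4), the $l$th moment of the count in a fixed interval of length 2 is at most $l!(Cn^{1-H_k+\iota})^l$. Markov's inequality with large $l$ and a union bound over $[-n^A,n^A]$ give $\Xi=O_P(n^{1-H_k+2\iota})$. Now apply (15) with $M=1$ and sum over the earlier values. By (16), the number of visits with a close earlier value has compensator $O_P(h\bar h\,\Xi N_0)$. Since $\iota$ is arbitrary, Lemma 1 completes the proof of (17).

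Define

$$g_k(u)=-\sum_{t\text{ isolated}}g_j(X_j^t)\,\chi\{(u-X_k^t)/\bar h\}.$$

The summands have disjoint supports and coefficients at most $Cc\bar h^{s_k}$ in absolute value. For small $c$, therefore, $g_k$ belongs to $\mathcal G_k$ after subtraction of a constant, which we absorb in $m_0$. The regression function $g_j+g_k$ vanishes at every design point except the visits that are not isolated. By (17), its divergence from the zero function is at most

$$Ch^{2s_j}\nu'=O_P(n^{(2s_j+1)\kappa-\theta+\iota}+h^{2s_j}\log n).$$

This is $o_P(1)$ for small $\kappa$ and $\iota$. Hence, with probability tending to 1, $\mathcal R_n$ is at least a constant times $h^{2s_j}=n^{-2\alpha+2s_j\kappa}$. Since $\mathcal R_n^*=n^{-2\alpha+o_P(1)}$, (ii) follows. □

**PROOF OF THEOREM 5.** We use the constructions in the proofs of Theorems 2 and 3, with $M\ge4R+2$. The probability that a block is irregular or shallow can be made arbitrarily small. So we may restrict attention to the event $|\mathcal T_{r+1}|\ge n/(2M)$.

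Fix an entry of $Z^t$, say $X_k^{t+u}-X_k^t$. In block $i\in\mathcal T_{r+1}$, let $t$ and $t'$ be the times in positions $R+1$ and $3R+2$. Let $o_i$ be the midpoint of the $k$th side of $Q_i$, and put

$$\xi_i=12L^{-2}\omega_i(X_k^{t+u}-o_i).$$

Let $v\in\mathbb R^n$ give weight $\xi_i/|\mathcal T_{r+1}|$ to $t$ and the opposite weight to $t'$. Then $|v|_1\le C$ and $|v|_2\le Cn^{-1/2}$.

Under the weight $\omega_i$ the points of the block are independent and uniform. So $\xi_i(Z^t-Z^{t'})$ is bounded, and its conditional mean is the unit vector of the chosen entry. Thus $\sum_tv_tZ^t$ converges in probability to this unit vector.

For the same reason, $|\mathcal T_{r+1}|$ times the trace of $\mu^v$ is a sum of martingale differences. Each has squared norm at most $Cn^{-\gamma}$ for the squared norm $\sum_e\|y_e\|^2/D_e$. Therefore $\sum_e\|\mu^v\|_e^2/D_e=O_P(n^{-1-\gamma})$. Theorem 1, applied to $\mu^v$, gives a vector $p$ with $|p|_2=o_P(n^{-1/2})$. By the Cauchy–Schwarz inequality, $\sum_tp_tZ^t=o_P(1)$.

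We have obtained one vector $v-p$ for each entry of $Z^t$. Each has sum zero and $\ell_2$ norm $O_P(n^{-1/2})$. By (6), its action on additive functions with components in the $\mathcal G_k$ is at most $C\max_kJ_k^{-s_k}$. The matrix of the actions of these vectors on $Z$ converges to the identity.

The vector $w$ from the proof of Theorem 2 has $|w|_1\le C$. By the moment condition, $\sum_tw_tZ^t=O_P(n^\iota)$ for every $\iota>0$. We can therefore meet the new constraint by subtracting from $w$ a combination of the vectors $v-p$ with coefficients $O_P(n^\iota)$. This changes $w$ by $O_P(n^{\iota-1/2})$ in $\ell_2$, which is $o_P(\nu^{-1/2})$ for small $\iota$ because $\nu=O_P(n^{1-\eta})$. It changes $B(w)$ by $O_P(n^\iota\max_kJ_k^{-s_k})$. Since $\iota$ and $\gamma$ can be arbitrarily small, (7) holds. Statement (ii) follows as before. □
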